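# Collusive game solutions with and without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collusive game of Harrington, Hobbs, Pang, Liu and Roch, Cournot firms maximize the Nash bargaining objective over the outputs sustainable at a discount factor δ. Those authors proved the problem convex for one market with affine demand, linear costs and a restriction on capacities, and left the multivariate case open. For one market with affine demand and positive Nash payoffs, we extend their theorem to convex costs with convex marginal cost, under a capacity condition that cannot be weakened firm by firm. We then treat several markets with affine demand, convex quadratic costs and polytopes as strategy sets. Here the feasible set is never convex if the Nash equilibrium is interior. Nevertheless, for a fixed number of markets and any number of firms, one can compute an output that is sustainable at δ + ε and whose value is at least the global optimum for δ minus ε. The time is polynomial in the input length and log(1/ε). When the number of markets is unrestricted, this task is NP-hard for two firms and every fixed rational δ in (0,1].

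*Mathematics Subject Classification:* 90C26, 90C60, 91A20, 91B54

## 1. Introduction

Producers who meet in the same markets day after day, as electricity generators do, can hold output below its Cournot level by threatening to return to it [6]. Many output vectors can be sustained in this way, and firms with unequal costs or capacities rank them differently. Harrington [8] proposed selecting among them by Nash bargaining. This leads to the problem

$$v(\delta)\equiv\max_{q\in\Omega_\delta}\theta(q),\qquad \theta(q)\equiv\prod_{f}\big(\pi_f(q)-d_f\big),\tag{1}$$

where $\pi_f$ is firm $f$'s payoff, $d_f$ is its payoff at the static Nash equilibrium $q^{\mathrm N}$, and $\Omega_\delta$ is the set of outputs sustainable at the discount factor $\delta$.

Harrington, Hobbs, Pang, Liu and Roch [9] studied the global solution of (1). Their convexity theorem [9, Proposition 4] concerns one market with price $\alpha-\beta Q$, linear costs and capacities $K_f$. It states that $\Omega_\delta$ is convex and $\log\theta$ is concave on it, provided that

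$$d_f>(1-\delta)\beta K_f^2\quad\text{whenever } q_f^{\mathrm N}<K_f.\tag{2}$$

For several markets they left both properties open. They gave an upper bounding procedure with nonconvex subproblems, and a lower bounding procedure whose accumulation points are Karush–Kuhn–Tucker (KKT) points under a constraint qualification.

Liu and Hobbs [13] extended the model to transmission networks. Qin, Shi and Tan [17] proved log-convexity of the bargaining problems arising from duopolies with asymmetric costs. The complexity of the *noncooperative* multimarket equilibrium is treated by Abolhassani et al. [1] and by Hajiaghayi and Mahdavi [7]. Maymin [14] studies the complexity of joint profit maximization, detection and punishment in a price-setting model with uncertain demand. To our knowledge, the theorem in [9] has remained the strongest guarantee of efficient global solvability for (1).

We improve it in two ways. First, for positive Nash payoffs, we extend it to nonlinear costs with convex marginal cost, and find the weakest possible replacement for (2) among conditions on individual firms (Propositions 1 and 2).

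Second, we obtain global solvability without convexity, for affine demand, convex quadratic costs and polytopes as strategy sets. In this model both multivariate questions of [9] have negative answers (Propositions 3 and 7(b)). Yet for every fixed number of markets, (1) can be solved to accuracy $\varepsilon$, in the objective and in the discount factor, in time polynomial in the input length and $\log(1/\varepsilon)$. This is our main result, Proposition 6. It allows any number of firms and needs no capacity condition, constraint qualification or starting point. Unless P = NP, the restriction on the number of markets cannot be removed (Proposition 7(a)).

Section 2 describes the model, and Section 3 deals with convexity. Section 4 presents the global procedure and Section 5 the hardness results. Section 6 gives a univariate problem on which the lower bounding procedure of [9], started near the Nash equilibrium, misses the optimum by a factor exceeding one million.

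## 2. The model and its collusive sets

There are $n\ge2$ firms. Firm $f$ chooses $q_f\in X_f\subset\mathbb R^N_+$, where $N$ is the number of markets. Write $X=\prod_fX_f$, $Q=\sum_fq_f$, $Q_{-f}=Q-q_f$, and $\pi_f^*(q_{-f})=\max_{z\in X_f}\pi_f(z,q_{-f})$. For $0<\delta\le1$, the set $\Omega_\delta$ consists of the $q\in X$ satisfying the incentive constraints

$$\pi_f(q)\ge(1-\delta)\pi_f^*(q_{-f})+\delta d_f\qquad\text{for all }f.\tag{3}$$

An equivalent form is $\delta(\pi_f-d_f)\ge(1-\delta)(\pi_f^*-\pi_f)$. Hence these sets contain $q^{\mathrm N}$ and increase with $\delta$, and every factor of $\theta$ is nonnegative on them. We put $\Omega_\delta=\Omega_1$ for $\delta>1$. A *Pareto improvement* is a point of $\Omega_\delta$ with $\theta>0$.

In the *standard model*, each $X_f$ is a nonempty polytope given by linear inequalities, and

$$\pi_f(q)=(\alpha-BQ)^Tq_f-c_f(q_f).\tag{4}$$

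Here $B$ is a positive diagonal matrix and $c_f$ is a convex polynomial of degree at most two. All the test problems in [9] have this form. The firms' first-order conditions are jointly those for maximizing the strictly concave potential

$$\alpha^TQ-\tfrac12Q^TBQ-\sum_f\Big[\tfrac12q_f^TBq_f+c_f(q_f)\Big]$$

over $X$; see [1]. Thus $q^{\mathrm N}$ is unique. For rational data it is rational and computable in polynomial time, by the polynomial solvability of convex quadratic programming [12]. All complexity statements refer to rational data and bit operations.

## 3. Convexity of the collusive optimization problem

### 3.1. The univariate case

In this subsection $X_f=[0,K_f]$ with $K_f>0$, and

$$\pi_f(q)=q_f\,s_f(q_{-f})-h_f(q_f).\tag{5}$$

We assume that $s_f$ is continuous and concave, that $h_f$ is continuously differentiable with $h_f(0)=0$, and that $h_f'$ is strictly increasing and convex.

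A *univariate Cournot market* is the case $s_f=\alpha-\beta Q_{-f}$ and $h_f(x)=\beta x^2+c_f(x)$, with $\beta>0$ and both $c_f$ and $c_f'$ convex. The form (5) also covers differentiated products.

**Proposition 1.** *Let $q^{\mathrm N}$ be a Nash equilibrium of (5) with all $d_f>0$, and let $0<\delta\le1$.*

(a) *$\Omega_1$ is convex, $\theta^{1/(2n)}$ is concave on it, and $\log\theta$ is strictly concave on the part where it is finite.*

(b) *$\Omega_\delta$ is convex if every firm satisfies*
$$\delta d_f\ge(1-\delta)h_f(K_f)-h_f\big((1-\delta)K_f\big).\tag{6}$$

(c) *Every firm with $q_f^{\mathrm N}=K_f$ satisfies (6).*

*Proof.* (a) On $\Omega_1$ all $q_f$ are positive, because $d_f>0$. For $q_f>0$ we have $\pi_f-d_f=q_fm_f(q)$, where

$$m_f(q)=s_f(q_{-f})-\int_0^1h_f'(tq_f)\,dt-\frac{d_f}{q_f}$$

is concave. So $\Omega_1=\{q\in X:q_f>0,\ m_f(q)\ge0\ \forall f\}$ is convex. On it, $\theta^{1/(2n)}$ is the geometric mean of $2n$ nonnegative concave functions. Finally, $\log\theta=\sum_f\log q_f+\sum_f\log m_f$, and the first sum is strictly concave.

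(b) By (a) we may assume $\delta<1$. Fix a firm, drop its index, and write $x=q_f$. For $z\in[0,K]$ put

$$\bar z=(1-\delta)z,\qquad e(z)=\delta d+h(\bar z)-(1-\delta)h(z).$$

The firm's constraint (3) says that

$$(x-\bar z)s\ge h(x)-h(\bar z)+e(z)\qquad\text{for all }z\in[0,K].\tag{7}$$

Condition (6) reads $e(K)\ge0$. Since $e'(z)=(1-\delta)(h'(\bar z)-h'(z))<0$ for $z>0$, we have $e>0$ on $[0,K)$.

If $x<(1-\delta)K$, then (7) fails at $z=x/(1-\delta)$. By continuity in $z$, (7) is therefore equivalent to $x\ge(1-\delta)K$ together with

$$s\ge\int_0^1h'\big(\bar z+t(x-\bar z)\big)\,dt+\frac{e(z)}{x-\bar z}\qquad\text{for all }z\in[0,K).$$

The left side is concave in $q$, and each right side is convex. This proves (b).

(c) Optimality of $K$ gives $s\ge h'(K)$ at equilibrium, so $d\ge Kh'(K)-h(K)$. Convexity gives $h((1-\delta)K)\ge h(K)-\delta Kh'(K)$. Substituting both bounds yields $e(K)\ge0$. □

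Under (6), problem (1) thus has a unique solution whenever a Pareto improvement exists.

For linear costs the right side of (6) is $\delta(1-\delta)\beta K_f^2$. Moreover, (2) makes all Nash payoffs positive, since a firm at capacity earns at least $\beta K_f^2$. So Proposition 1 contains [9, Proposition 4].

Condition (6) is not claimed to be necessary in each particular industry. However, any firm that violates it destroys convexity against suitable rivals.

**Proposition 2.** *Suppose that firm 1 of a univariate Cournot market has $d_1>0$ and violates (6). Then there is a three-firm univariate Cournot market with the same $\beta$ and $\delta$ in which $\Omega_\delta$ is not convex. In it, firm 1 keeps its capacity, Nash output and Nash payoff, and its cost changes only by a linear term. The other two firms have linear costs and satisfy (6).*

*Proof.* Use the preceding notation for firm 1. Then $\delta<1$ and $e(K)<0$. Let $s^{\mathrm N}$ be the equilibrium value of $s$, and put $\bar K=(1-\delta)K$.

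For $s\ge h'(K)$ the best response is $K$, so (7) reduces to its instance $z=K$. This holds strictly at $x=\bar K$. Fix $s_0>\max\{h'(K),s^{\mathrm N}+2\beta K\}$, and choose $x_0\in(0,\bar K)$ such that $(x_0,s_0)$ satisfies (7). For large $s_1>s_0$, the pair $(\bar K,s_1)$ satisfies (7). The midpoint of the two pairs does not, because its left side at $z=K$ tends to $-\infty$ as $s_1\to\infty$. Fix such an $s_1$.

Take $\alpha=s^{\mathrm N}+2\beta L$, and give two rivals capacity $L$ and unit cost $\alpha-\beta(q_1^{\mathrm N}+3L)$. Adding one constant to $\alpha$ and to all marginal costs makes them positive and changes no payoff. The Nash equilibrium is $(q_1^{\mathrm N},L,L)$, and the rivals satisfy (6) by Proposition 1(c).

A pair $(x,s)$ is realized by the output $(x,L-r,L-r)$, where $r=(s-s^{\mathrm N})/(2\beta)$. This correspondence is affine. At our two pairs $r>K$, so $y\equiv r-x+q_1^{\mathrm N}>0$. Each rival then has

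$$d_f=\beta L^2,\qquad\pi_f=\beta(L-r)(L+r+y),\qquad\pi_f^*=\beta L(L+y).$$

Its constraint is $\delta Ly\ge r(r+y)$, which holds for large $L$. The two outputs then belong to $\Omega_\delta$, and their midpoint does not. □

### 3.2. The multivariate case

With two or more markets, convexity fails even for identical firms and arbitrarily small $\delta$.

**Proposition 3.** *In the standard model, suppose that $N\ge2$ and $q^{\mathrm N}\in\operatorname{int}X$. Then $\Omega_\delta$ is nonconvex for every $\delta\in(0,1]$.*

*Proof.* Near $q^{\mathrm N}$ the best responses are interior and affine. There $\pi_f^*$ is a quadratic function of $Q_{-f}$ with positive definite Hessian $B(2B+\nabla^2c_f)^{-1}B$. So $\psi_f\equiv\pi_f-(1-\delta)\pi_f^*-\delta d_f$ is quadratic near $q^{\mathrm N}$. At $q^{\mathrm N}$,

$$\psi_f=0,\qquad\nabla_{q_f}\psi_f=0,\qquad\nabla_{q_t}\psi_f=-\delta Bq_f^{\mathrm N}\quad(t\ne f).$$

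These $n$ gradients are linearly independent. Indeed, $\sum_f\mu_f\nabla\psi_f=0$ gives $\sum_{f\ne t}\mu_fq_f^{\mathrm N}=0$ for every $t$. Summing over $t$ gives $\sum_f\mu_fq_f^{\mathrm N}=0$. Hence $\mu_tq_t^{\mathrm N}=0$, and $\mu_t=0$ because $q_t^{\mathrm N}>0$.

By the implicit function theorem, there is a point $\bar q$ arbitrarily near $q^{\mathrm N}$ with $\psi_1(\bar q)=0$, $\nabla\psi_1(\bar q)\ne0$, and $\psi_f(\bar q)>0$ for $f\ne1$. It is a boundary point of $\Omega_\delta$.

Consider the $N$-dimensional affine space on which $q_2$ varies, firm 1 follows its affine best response, and the others play their Nash outputs. On it, $\psi_1=\delta(\pi_1^*-d_1)$ near $q^{\mathrm N}$. Thus the constant Hessian of $\psi_1$ is positive definite on an $N$-dimensional subspace. As $N\ge2$, this subspace contains a vector $u\ne0$ orthogonal to $\nabla\psi_1(\bar q)$.

For small $t>0$, all $\psi_f$ are positive at $\bar q\pm tu$. So two interior points of $\Omega_\delta$ have a boundary point as their midpoint, which is impossible in a convex set. □

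## 4. A global procedure

Throughout this section we use the standard model with $N$ fixed, and $\|\cdot\|$ is the maximum norm. Let $\delta\in(0,1]$ and $\varepsilon\in(0,1)$ be rational.

Problem (1) has $nN$ variables, so methods for fixed dimension do not apply to it directly. It becomes convex once $Q$ is fixed, but a grid on $Q$ has size exponential in $\log(1/\varepsilon)$. We shall instead express all the outputs as algebraic functions of $2N$ parameters. A sum of $n$ algebraic functions can have degree exponential in $n$, so we replace them by rational functions before adding them.

### 4.1. Reduction to 2N parameters

Treating $Q$ as a parameter is a familiar device for Cournot equilibria [18]. Define

$$g_f(x,Q)=(\alpha-BQ)^Tx-c_f(x)-d_f,\qquad r_f(x,Q)=\max_{z\in X_f}g_f(z,Q-x+z).$$

At $(q_f,\sum_tq_t)$ these equal $\pi_f-d_f$ and $\pi_f^*-d_f$, and (3) becomes $g_f\ge(1-\delta)r_f$. The function $g_f$ is concave in $x$. The function $r_f$ is convex in $x$, being a maximum of affine functions.

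Choose an integer $K\ge1$ with all $X_f\subseteq[0,K]^N$. Choose an integer $M\ge1$ such that all $g_f$ and $r_f$ are bounded by $M$ in absolute value, and are $M$-Lipschitz, on $\{\|x\|\le K+1,\ \|Q\|\le nK\}$. Linear programming and bounds on the coefficients supply such integers in polynomial time. Put

$$\tau=\frac{\varepsilon}{M^n},\qquad\eta=\frac{\varepsilon\tau}{20n^2NK^2M}.\tag{8}$$

For $Q\in[0,nK]^N$, the set

$$C_f(Q)=\{x\in X_f:\ g_f(x,Q)\ge\tau,\ \ g_f(x,Q)\ge(1-\delta)r_f(x,Q)\}$$

is compact and convex. When it is nonempty, and $u=(Q,\lambda)$ with $\lambda\in\mathbb R^N$, let $x_f(u)$ be the unique maximizer over $C_f(Q)$ of

$$\log g_f(x,Q)-\lambda^Tx-\eta x^Tx.$$

Equivalently, $x_f(u)$ is the unique $x\in C_f(Q)$ such that

$$\big[\nabla_xg_f(x,Q)-g_f(x,Q)(\lambda+2\eta x)\big]^T(y-x)\le0\qquad\text{for all }y\in C_f(Q).\tag{9}$$

Let $U\subseteq\mathbb R^{2N}$ be the set on which all the $x_f$ are defined.

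**Proposition 4.** *If $v(\delta)>\varepsilon$, then some $u^*=(Q^*,\lambda^*)\in U$ satisfies*

$$\Big\|\sum_fx_f(u^*)-Q^*\Big\|\le\eta,\qquad\prod_fg_f(x_f(u^*),Q^*)\ge v(\delta)-nNK^2M^n\eta.$$

*Proof.* Let $q^*$ solve (1), with total output $Q^*$. Each factor of $\theta(q^*)$ lies in $[0,M]$ and hence is at least $\tau$. So $q_f^*\in C_f(Q^*)$. For $\mu>0$, let $(\hat x_f)$ maximize

$$\sum_f\big[\log g_f(x_f,Q^*)-\eta x_f^Tx_f\big]-\frac\mu2\Big\|\sum_fx_f-Q^*\Big\|_2^2$$

over $\prod_fC_f(Q^*)$. Comparison with $q^*$ shows that the maximum is at least $\log v(\delta)-nNK^2\eta$. Therefore

$$\prod_fg_f(\hat x_f,Q^*)\ge v(\delta)e^{-nNK^2\eta}\ge v(\delta)-nNK^2M^n\eta.$$

The first sum in the objective is at most $n\log M$, so $\|\sum_f\hat x_f-Q^*\|\le\eta$ for large $\mu$. With $\lambda^*=\mu(\sum_f\hat x_f-Q^*)$, the first-order condition in $x_f$ is (9). Hence $\hat x_f=x_f(u^*)$. □

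No bound on $\lambda^*$ will be needed.

### 4.2. Rational approximation of roots

Polynomials are encoded densely. A *rational function* is a pair $P/S$ of integer polynomials, and it is defined where $S\ne0$.

The next result is a technical tool, proved here in the effective form that we need. Its ideas are classical. Fast approximation near algebraic singularities appears in Newman [15] and in the work surveyed by Yomdin [19]. Locating roots through the roots of derivatives and Newton's method is used by Cucker, Koiran and Smale [5].

**Proposition 5.** *Fix $k$ and $D\ge2$. Given $A\in\mathbb Z[u_1,\dots,u_k,t]$ of degree at most $D$ and an integer $b\ge1$, one can compute a list $\mathcal L(A,b)$ of rational functions of $u$, in time polynomial in $b$ and the length of $A$, with the following property. Whenever $u\in\mathbb R^k$, $A(u,\cdot)\not\equiv0$, and $t\in[-2^b,2^b]$ is a root of $A(u,\cdot)$, some $R\in\mathcal L(A,b)$ is defined at $u$ and satisfies $|R(u)-t|\le2^{-b}$.*

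*Proof.* We begin with an inequality. Let $w$ be a real polynomial of degree $m$ such that none of $w,w',\dots,w^{(m)}$ vanishes on a bounded open interval $I$. If $x\in I$ has distance $\varrho$ from the boundary of $I$, then

$$|w'(x)|\le m|w(x)|/\varrho.\tag{10}$$

This is clear for $m=0$. For $m\ge1$, induction gives $|w''/w'|\le(m-1)/(\varrho-s)$ at $x\pm s$, for $0\le s<\varrho$. Hence $|w'(x\pm s)|\ge|w'(x)|(1-s/\varrho)^{m-1}$. Integrating in the direction in which $|w|$ decreases gives $|w(x)|\ge|w'(x)|\varrho/m$, which is (10).

*Construction.* We use induction on the degree of $A$ in $t$. If $A$ does not depend on $t$, the list is empty. Otherwise put

$$b'=b+1+\lceil\log_2(16D)\rceil,\qquad\mathcal L_0=\{0\}\cup\bigcup_{i=1}^D\mathcal L(\partial_t^iA,b').$$

Form the starting functions

$$R+\frac{j2^l}{16D},\qquad R\in\mathcal L_0,\quad j,l\in\mathbb Z,\quad|j|\le32D,\quad-b-1\le l\le b.$$

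Apply $\lceil\log_2(2b)\rceil$ Newton steps for $A(u,\cdot)$ to each. The list consists of the results together with $\mathcal L_0$.

A Newton step replaces $P/S$ by $(PA_1-A_0)/(SA_1)$, where $A_0=S^DA(u,P/S)$ and $A_1=S^{D-1}\partial_tA(u,P/S)$. The new function is defined wherever the old one is defined and the derivative is nonzero.

One step takes a degree bound $e$ to $De+D$. It multiplies a bound on the logarithm of the sum of the absolute coefficients by at most $D$, and adds a term linear in the length of $A$. After $O(\log b)$ steps both bounds are polynomial. The recursion has depth at most $D$ and the number of variables is fixed, so the construction takes polynomial time.

*Accuracy.* Put $a=A(u,\cdot)$. Let $Z$ consist of $0$ and the real zeros of those derivatives $a^{(i)}$, $i\ge1$, that are not identically zero. Let $z\in Z$ be nearest to $t$, and put $\rho=|t-z|$. Then $\rho\le2^b$ and $|z|\le2^{b+1}$. By induction, some $R\in\mathcal L_0$ has $|R(u)-z|\le2^{-b-1}/(16D)$. If $\rho\le2^{-b-1}$, this $R$ suffices.

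Otherwise choose $l$ with $2^l\le\rho<2^{l+1}$. Some $|j|\le32D$ puts $z+j2^l/(16D)$ within $\rho/(16D)$ of $t$. The corresponding starting value is within $\rho/(8D)$ of $t$.

Apply (10) to $a'$ on $(t-\rho,t+\rho)$. It gives $|a''/a'|\le2D/\rho$ within distance $\rho/2$ of $t$. Let $|x-t|\le\rho/(8D)$. By the mean value theorem, the Newton iterate $x^+$ satisfies, for some $\xi$ between $x$ and $t$,

$$|x^+-t|=|x-t|\,\Big|1-\frac{a'(\xi)}{a'(x)}\Big|\le|x-t|\big(e^{2D|x-t|/\rho}-1\big)\le\frac{4D}{\rho}|x-t|^2.$$

Thus the scaled error $4D|x-t|/\rho$ starts at most at $1/2$, and after each step it is at most the square of its previous value. The final error is at most $\rho2^{-2b}\le2^{-b}$. □

### 4.3. The algorithm

We use two results of Basu, Pollack and Roy. In both, the total number of real variables is fixed.

- **(R1)** A first-order formula in integer polynomial inequalities can be converted in polynomial time into an equivalent quantifier-free formula. The output degrees are bounded in terms of the input degrees and the number of variables only [2, Theorem 1.3.1]. In particular, emptiness of the set so defined is decidable in polynomial time.
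- **(R2)** The sign vectors attained by a finite family of integer polynomials can be listed in polynomial time [3, Chapter 13].

By (9), the graph of each coordinate $x_{fi}(u)$ is defined by a formula in the $6N+1$ variables $u,t,x,y,z,z'$. Here $t$ is the value of the coordinate, and $z,z'$ are the deviations used to express $x,y\in C_f(Q)$. The polynomials have degree at most four. So (R1) describes the graph by polynomials whose degrees are bounded in terms of $N$ alone.

At each point $(u,t)$ of the graph, one of these polynomials $A$ has $A(u,t)=0$ and $A(u,\cdot)\not\equiv0$. Otherwise all their signs would be locally constant in $t$, and the graph would contain a vertical interval. Hence Proposition 5 applies at every point of the graph.

**A Global Algorithm.**

**Step 0.** Compute $q^{\mathrm N}$ and the constants in (8). Let $b$ be the least positive integer with $2^b\ge\max\{K,1/\eta\}$.

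**Step 1.** For each $(f,i)$, describe the graph of $x_{fi}$ by (R1), and form $\mathcal L(A,b)$ for every polynomial $A$ in the description. For each $R$ in these lists, use (R1) to describe

$$U_{fi}(R)=\{u:\ x_{fi}(u)\text{ and }R(u)\text{ are defined, and }|R(u)-x_{fi}(u)|\le\eta\}.$$

**Step 2.** Apply (R2) to all the polynomials describing these sets. Call the set on which a given sign vector is attained a *cell*. Retain a cell if, for each $(f,i)$, it lies in some $U_{fi}(R)$, and select one such $R$ as $R_{fi}$ on that cell. The retained cells partition $U$. This gives piecewise rational maps $R_f$ with

$$\|R_f(u)-x_f(u)\|\le\eta\qquad(u\in U).\tag{11}$$

**Step 3.** Put

$$E=\Big\{u\in U:\Big\|\sum_fR_f(u)-Q\Big\|\le(n+1)\eta\Big\},\qquad\Theta(u)=\prod_fg_f(R_f(u),Q).$$

If $E$ is empty, return $q^{\mathrm N}$. Otherwise bisect $[-M^n,M^n]$ to find a rational $\omega\ge\sup_E\Theta-\eta$ for which $E'=\{u\in E:\Theta(u)\ge\omega\}$ is nonempty.

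**Step 4.** For each $(f,i)$ in turn, bisect the range $[-1,K+1]$ of $R_{fi}$, always restricting to a nonempty part of $E'$. This gives rational vectors $y_f$ such that some $\bar u\in E'$ has $\|y_f-R_f(\bar u)\|\le\eta$ for all $f$. By linear programming, find $q_f\in X_f$ with $\|q_f-y_f\|\le2\eta$. Return $q$.

**Proposition 6.** *Fix $N$. For every rational instance of the standard model and all rational $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, the algorithm returns a rational vector*

$$q\in\Omega_{\delta+\varepsilon}\qquad\text{with}\qquad\theta(q)\ge v(\delta)-\varepsilon.$$

*Its running time is polynomial in the binary lengths of the instance, $\delta$ and $\varepsilon$.*

*Proof.* The constants have polynomial length, so $b$ is polynomially bounded. Steps 1 and 2 take polynomial time by (R1), (R2) and Proposition 5. On each cell, $\sum_fR_f$ and $\Theta$ are rational in $2N$ variables, with polynomial degree and coefficient length. Steps 3 and 4 therefore consist of polynomially many emptiness tests covered by (R1), and $n$ linear programs. The latter are feasible, since $x_f(\bar u)$ satisfies their constraints.

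Suppose that $q$ is returned in Step 4, and write $\bar u=(\bar Q,\bar\lambda)$. Then

$$\|q_f-R_f(\bar u)\|\le3\eta,\qquad\|q_f-x_f(\bar u)\|\le4\eta,\qquad\Big\|\sum_fq_f-\bar Q\Big\|\le5n\eta.\tag{12}$$

Let $g$ and $r$ be the values of $g_f$ and $r_f$ at $(q_f,\sum_tq_t)$. They differ from the values at $(x_f(\bar u),\bar Q)$ by at most $5nM\eta\le\varepsilon\tau/4$. Since $q_f\in X_f$ and $x_f(\bar u)\in C_f(\bar Q)$,

$$r\ge g\ge\tau/2,\qquad g\ge(1-\delta)r-\varepsilon\tau/2\ge(1-\delta-\varepsilon)r.$$

Thus $q\in\Omega_{\delta+\varepsilon}$. This also holds if $q^{\mathrm N}$ is returned.

If $v(\delta)\le\varepsilon$, the bound on the objective follows from $\theta(q)\ge0$. Otherwise the point $u^*$ of Proposition 4 lies in $E$ by (11), so Step 4 is reached. For numbers bounded by $M$ in absolute value, $|\prod_fa_f-\prod_fa_f'|\le M^{n-1}\sum_f|a_f-a_f'|$. Using (12), Step 3, (11) and Proposition 4 in turn,

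$$\begin{aligned}\theta(q)&\ge\Theta(\bar u)-5n^2M^n\eta\ \ge\ \Theta(u^*)-(1+5n^2M^n)\eta\\&\ge v(\delta)-\big(nNK^2M^n+nM^n+1+5n^2M^n\big)\eta.\end{aligned}$$

The subtracted term is at most $8n^2NK^2M^n\eta\le\varepsilon$. □

The algorithm supplies the upper bound $v(\delta)\le\theta(q)+\varepsilon$. For $\delta=1$ its output is exactly feasible. For most other discount factors, the relaxation of $\delta$ can also be removed.

**Corollary 1.** *Fix $N$. For each rational instance of the standard model and rational $\varepsilon\in(0,1)$, there are finitely many intervals, of total length at most $\varepsilon$, with the following property. For every rational $\delta\in(0,1]$ outside them, a vector $q\in\Omega_\delta$ with $\theta(q)\ge v(\delta)-\varepsilon$ can be computed in polynomial time.*

*Proof.* Put $\varepsilon'=\varepsilon^2/(4M^n)$ and exclude $[0,\varepsilon']$. Running the algorithm with $(\delta-\varepsilon',\varepsilon')$ succeeds unless $v(\delta)-v(\delta-\varepsilon')>\varepsilon/2$. In that case $v(\delta-\varepsilon')<j\varepsilon/2\le v(\delta)$ for an integer $1\le j\le2M^n/\varepsilon$. Since $v$ is nondecreasing, $\delta\in[\delta_j,\delta_j+\varepsilon']$, where $\delta_j=\inf\{t:v(t)\ge j\varepsilon/2\}$. The excluded intervals have total length at most $\varepsilon'+\varepsilon/2\le\varepsilon$. □

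## 5. Dependence on the number of markets

### 5.1. Two firms with decoupled capacities

The NP-complete problem Partition [10] asks whether positive integers $w_1,\dots,w_m$ with sum $W$ have a subset of sum $W/2$. Reductions from it are standard for Nash products over indivisible goods; see [16]. Here outputs are divisible, and unequal costs force each market to go to one firm. Two additional markets enforce the incentive constraints, following the "spheres of influence" of Bernheim and Whinston [4].

**Proposition 7.** *Fix a rational $\delta\in(0,1]$. Consider the standard model with two firms, linear costs, and boxes $X_f=[0,K]^N$ whose upper bounds never bind a best response.*

(a) *If $N$ is part of the input, the task in Proposition 6 is NP-hard for $\varepsilon=1/200$.*

(b) *There is an instance with $N=4$ in which $\log\theta$ fails to be quasiconcave on a segment of Pareto improvements in $\Omega_\delta$.*

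*Proof.* Given an instance of Partition, put

$$H=\frac{100}\delta,\qquad w_{m+1}=\frac{18H+245}{8H+40}\,W\in[W,3W],\qquad w_{m+2}=W.$$

Market $j$ has slope $1/w_j$. Choose intercepts and unit costs so that the margins $a_{fj}=\alpha_j-c_{fj}$ are as below, and take $K\ge\max_{f,j}w_ja_{fj}$.

| Market $j$ | $(a_{1j},a_{2j})$ | Nash outputs | Nash profits |
|---|---|---|---|
| $1,\dots,m$ | $(18,12)$ | $w_j(8,2)$ | $w_j(64,4)$ |
| $m+1$ | $(2H+2,H+4)$ | $w_j(H,2)$ | $w_j(H^2,4)$ |
| $m+2$ | $(H+4,2H+2)$ | $w_j(2,H)$ | $w_j(4,H^2)$ |

Write $G_f=\pi_f-d_f$, $\Sigma=4G_1+9G_2$ and $\Delta=4G_1-9G_2$. Then $144\theta=\Sigma^2-\Delta^2$.

For $S\subseteq\{1,\dots,m\}$, let $q^S$ make firm 1 the monopolist in $S\cup\{m+1\}$ and firm 2 the monopolist elsewhere. A monopolist sells $w_ja_{fj}/2$. With $w(S)=\sum_{j\in S}w_j$, at $q^S$ we have

$$G_1=(2H+1)w_{m+1}-68W+81w(S),\qquad G_2=(2H+33)W-4w_{m+1}-36w(S).$$

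Hence $T\equiv\Sigma(q^S)\ge1$ does not depend on $S$, and

$$\Delta(q^S)=324\,(2w(S)-W).\tag{13}$$

Every convex combination of the points $q^S$ is a Pareto improvement in $\Omega_\delta$. Indeed, at such a point the profits in the first $m$ markets are nonnegative, so $G_f\ge(2H-67)W$ and $\delta G_f\ge133W$. A deviation gains at most $81W$ in those markets and at most $\frac94\cdot3W$ in the last two. So (3) holds. In particular, if a partition exists, then $144v(\delta)\ge T^2$.

Now take any $q\in\Omega_1$. Put $(\omega_1,\omega_2)=(4,9)$, $\mu_{fj}=\omega_fw_ja_{fj}^2/4$ and $\mu_j=\max_f\mu_{fj}$. In market $j$, let $z=Q_j/w_j$ and let $s_1,s_2$ be the market shares, taken to be $1/2$ if $Q_j=0$. The profit $\pi_{fj}$ in that market satisfies

$$\omega_f\pi_{fj}=s_f\mu_{fj}-e_f,\qquad e_f=\omega_fw_js_f(z-a_{fj}/2)^2.$$

Consequently

$$\ell_j\equiv\mu_j-\sum_f\omega_f\pi_{fj}=\sum_f\big[s_f(\mu_j-\mu_{fj})+e_f\big]\ge0.$$

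All $\ell_j$ vanish at the points $q^S$, so $\Sigma(q)=T-\ell$, where $\ell=\sum_j\ell_j$.

Call firm 2 the *loser* of market $m+1$, and firm 1 the loser of market $m+2$. In each other market, the loser is a firm with the smaller share. The loser $t$ satisfies $s_t\mu_{tj}\le18\ell_j$. In the last two markets this follows from $\mu_{tj}\le\frac23\mu_j$. In the others $\mu_{tj}=324w_j$, and

$$\ell_j\ge4w_j\big[s_1(z-9)^2+s_2(z-6)^2\big]\ge36w_js_1s_2\ge18w_js_t.$$

Since also $e_t\le\ell_j$, we get $|\omega_t\pi_{tj}|\le18\ell_j$. The winner's weighted profit minus the loser's is $\mu_j-\ell_j-2\omega_t\pi_{tj}$, which is within $37\ell_j$ of $\mu_j$. Hence $|\Delta(q)-\Delta(q^S)|\le37\ell$, where $S$ is the set of markets $j\le m$ won by firm 1.

Suppose that no partition exists. If $\ell\ge1$, then $0\le\Sigma\le T-1$. If $\ell<1$, then $|\Delta|\ge324-37$ by (13), while $0\le\Sigma\le T$. In both cases $144\theta(q)\le T^2-1$. As $1/200<1/144$, the task in Proposition 6 decides Partition. This proves (a).

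For (b), take $m=2$ and $w_1=w_2=1$. Both $q^{\{1\}}$ and $q^{\{2\}}$ have $144\theta=T^2$. Their midpoint has $\ell>0$, and so a smaller value of $\theta$. □

### 5.2. Two firms with coupling constraints

The degree of the polynomial in Proposition 6 depends on $N$. To see that it must, we use the following result of Knauer, König and Werner [11, Theorem 1.2 and its proof]. Given a polytope $P=-P\subset\mathbb R^k$ by rational inequalities, and a rational $\gamma>0$, deciding whether $\max_{\xi\in P}\xi^T\xi\ge\gamma$ is W[1]-hard with parameter $k$. The strategy sets in our reduction include minimum output requirements.

**Proposition 8.** *Fix a rational $\delta\in(0,1]$. In the standard model with two firms and zero costs, distinguishing $v(\delta)\ge2$ from $v(1)=0$ is W[1]-hard with parameter $N$.*

*Proof.* Scale so that $P\subseteq[-1,1]^k$, and put $\rho=\max_P\xi^T\xi$. This maximum is attained at a vertex. Cramer's rule therefore gives, in polynomial time, a rational $\sigma\in(0,\min\{1,\gamma\}]$ such that either $\rho\ge\gamma$ or $\rho\le\gamma'\equiv\gamma-\sigma$. Set

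$$N=2k+1,\quad\nu=\frac\sigma{2k+1},\quad H=\frac{6k}{\delta\nu^4},\quad B=I,\quad\alpha=(H+2\gamma'+2\nu)\mathbf 1,$$

$$X_1=\{\nu(1-s,\mathbf 1+\xi,\mathbf 1-\xi):0\le s\le1,\ \xi\in sP\},\qquad X_2=\{(H,\mathbf 1-\zeta,\mathbf 1+\zeta):\zeta\in P\}.$$

Measured from the point $(s,\xi,\zeta)=0$, the payoffs are

$$G_1=2\nu(\xi^T\zeta-\gamma's)-\nu^2(s^2+2\xi^T\xi),\qquad G_2=\nu Hs+2\nu\xi^T\zeta-2\zeta^T\zeta.$$

No unilateral deviation from that point is profitable, so it is the Nash equilibrium. If $\rho\le\gamma'$, then $\xi^T\zeta\le s\rho$ gives $G_1\le0$ everywhere. Hence $v(1)=0$.

If $\rho\ge\gamma$, choose $\zeta\in P$ with $\zeta^T\zeta=\rho$, and let $(s,\xi)$ be firm 1's best response. Comparison with $(1,\zeta)$ gives $G_1\ge\nu\sigma\ge\nu^2$, so firm 1's incentive constraint holds. Since $G_1\le2\nu ks$, we have $s\ge\nu$, and therefore $\delta\nu Hs\ge6k/\nu^2\ge6k$.

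Firm 2 has $G_2\ge\nu Hs-4k$ and $\pi_2^*-d_2\le\nu Hs+2k$. So its incentive constraint holds too, and $G_2\ge2/\nu^2$. Thus $v(\delta)\ge2$. □

Unless FPT = W[1], then, no algorithm performs the task in Proposition 6 in time $\phi(N)L^{O(1)}$, where $L$ is the input length and $\phi$ is computable. The same holds for deciding whether a Pareto improvement exists.

## 6. A univariate test problem

Without (6), local methods can fail badly even in one market. Take $p(Q)=1507-Q$, $\delta=1/4$, and the eight firms of Table 1.

**Table 1.** An 8-firm problem with a disconnected collusive set

| Firms | Unit cost | $K_f$ | $q_f^{\mathrm N}$ | $d_f$ | $\hat q_f$ | $\pi_f(\hat q)$ | $\pi_f^*(\hat q_{-f})$ |
|---|---|---|---|---|---|---|---|
| 1, 2 | 1 | 500 | 500 | 250000 | 464 | 257056 | 259000 |
| 3, …, 8 | 500 | 4 | 1 | 1 | 4 | 220 | 220 |

The table shows that $\hat q\in\Omega_{1/4}$ and $\theta(\hat q)=7056^2\cdot219^6$. Total output is $952$ at $\hat q$ and $1006$ at $q^{\mathrm N}$.

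No point of $\Omega_{1/4}$ has $Q=1001$. At such a point each large firm would need $505q_f\ge250000$, so $q_f>495$. A small firm producing $x<2$ could deviate to $(x+6)/2<4$. Its constraint would imply $6x\ge\frac3{16}(x+6)^2$, that is, $(x-2)(x-18)\le0$, which is false. So each small firm produces at least $2$, and $Q>990+12$, a contradiction. Thus $\Omega_{1/4}$ is disconnected.

On the part where $Q>1001$, a large firm gains less than $2500$ over its Nash payoff, and a small firm gains less than $23$. Hence $\theta<2500^2\cdot23^6<10^{-6}\theta(\hat q)$ there.

For small $t>0$, the point $(1-t)q^{\mathrm N}$ lies in this part, and it is the starting Pareto improvement supplied by [9, Corollary 1]. The lower bounding algorithm of [9] chooses each iterate from a convex subset of $\Omega_\delta$ containing the previous one. From this start it therefore never leaves the part $Q>1001$, and it misses the optimum by a factor exceeding $10^6$. This is consistent with [9, Proposition 8], which asserts only the KKT property. Proposition 6 applies to the example without modification.

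## 7. Conclusion

For affine demand and positive Nash payoffs, the univariate convexity theorem of [9] extends to convex costs with convex marginal cost under (6), and this condition cannot be weakened firm by firm. In the standard model with several markets, convexity fails whenever the Nash equilibrium is interior. Global solution to high precision in that model is nevertheless polynomial for each fixed number of markets, and NP-hard when that number is unrestricted.

The algorithm has two limitations. Its polynomial has large degree, so it establishes a complexity bound and is not proposed as a practical solver. It also relaxes the discount factor by $\varepsilon$, and we have removed this relaxation only for $\delta=1$ and outside the short intervals of Corollary 1.
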